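# Security games on spanning trees with several probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $\lambda$-edge-connected graph with $n$ vertices and $m$ edges, a *defender* selects a spanning tree while an *attacker* places probes on $k<\lambda$ edges. The defender *escapes* if no edge of the tree is probed. The case $k=1$ is the graphic Matroid Base Game with perfect detection and no costs. Here we show that the defender can always escape with probability at least
$$\max\Big\{1-\frac{2k(n-1)}{n\lambda},\ \frac{2(\lambda-k)}{n\lambda}\Big\},$$
using a strategy that can be sampled in polynomial time. For even $\lambda$, equality holds for a cycle whose edges have multiplicity $\lambda/2$. For simple graphs we prove the bound $\Omega((\lambda-k)/n)$, which has the best possible order when $\lambda$ is even, $k\ge\lambda/2$ and $n\ge 3(\lambda+1)$.

We also bound the number of trees that the defender needs. Bailey and Stevens conjectured that there are at most $m$ spanning trees such that any $\lambda-1$ edges miss one of them. We prove this for simple graphs with $\lambda\ge C\log^2 n$, where $C$ is an absolute constant, and we show that $(1+o(1))m$ trees suffice for all simple graphs as $n\to\infty$.

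## 1 Introduction

In the Matroid Base Game a defender selects a basis of a matroid, and an attacker tries to guess one of its elements. The game on spanning trees was treated in [2] and [11]. Szeszlér [18] solved it for general matroids, with attack costs and detection probabilities, and Baïou and Barahona [4] gave faster algorithms for matroids, spanning trees and rooted arborescences. In all these games the attacker has one probe. The payoff then depends only on the probability with which each element is used, and the defender has to solve a packing problem.

Here we ask how much security is left when the attacker has $k$ probes. For a graph $G=(V,E)$ the value of this game is
$$v_k(G)=\max_T\ \min_{S\subseteq E,\ |S|\le k}\ \Pr[T\cap S=\emptyset],$$
where $T$ ranges over all random spanning trees. It is positive exactly when $k$ is less than the edge connectivity $\lambda$.

For rooted arborescences a packing still gives the answer. If the smallest rooted cut has $\lambda$ arcs, there are $\lambda$ disjoint arborescences [7]. Since the attacker can probe $k$ random arcs of that cut, the value is $1-k/\lambda$. An undirected graph, however, may have only $\lambda/2$ disjoint spanning trees, and $\lambda/2$ probes can meet all of them. Thus an equilibrium strategy of the one-probe game can be worthless in half of the range where escape is possible.

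We prove that $v_k(G)\ge 2(\lambda-k)/(n\lambda)$, and that one strategy achieves this for all $k$ at once. Together with the packing bound, this determines the least value of $v_k(G)$ for all $n\ge3$, even $\lambda$ and $k<\lambda$. The extremal graph has parallel edges, and for simple graphs we gain a factor of order $\lambda$.

We have not found this game in the literature, but two minimum cut algorithms give bounds for it. The analysis of random contraction [15] gives $\prod_{h=2}^n(1-2k/(h\lambda))$. The tree packing argument of [14], followed by one random exchange of edges, gives order $(1-k/\lambda)^2/n$. The latter has the right order when $k\ge\lambda/2$ and $k/\lambda$ is bounded away from $1$. For $k=\lambda-1$ these bounds have orders $n^{-2+2/\lambda}/\lambda$ and $1/(n\lambda^2)$. We obtain $2/(n\lambda)$ in general and $\Omega(1/n)$ for simple graphs.

The closest earlier work is that of Bailey and Stevens [3]. They call a family of spanning trees an *uncovering-by-bases* if every set of $\lambda-1$ edges misses one of its members, and they conjecture that $m=|E|$ trees always suffice. They verify this for several classes, including complete bipartite graphs, wheels and graphs with a Hamiltonian decomposition. For the last class their construction also gives our bound on $v_k$. We know of no later progress.

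The conjecture would imply $v_{\lambda-1}(G)\ge 1/m$. As $m\ge n\lambda/2$, our first result proves this fractional form for every graph. We then prove the conjecture itself for simple graphs with $\lambda\ge C\log^2 n$, and up to a factor $1+o(1)$ for all simple graphs. The full conjecture remains open.

Our tools are Jain's iterative rounding [13], a variant of the 2-out contraction of Ghaffari, Nowicki and Thorup [9], and the weighted random spanning trees used for the traveling salesman problem in [1] and [17].

Section 2 collects the facts that we need on polyhedra and random trees. General graphs are treated in Section 3, and simple graphs in Section 4. Section 5 deals with the number of trees. A counting lemma is proved in the Appendix.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a $\lambda$-edge-connected graph with $n\ge2$ vertices and $m$ edges. It has no loops, and it may have parallel edges unless it is called *simple*. Loops created by a contraction are deleted. We write $\delta(U)$ for the set of edges with exactly one end in $U$, and $\delta(V_1,\dots,V_q)$ for the set of edges joining different classes of a partition of $V$. We use $x(S)=\sum_{e\in S}x(e)$ and $\bar S=E\setminus S$. A set $S\subseteq E$ is *small* if $|S|<\lambda$, and a set of edges *avoids* $S$ if it is disjoint from $S$. Logarithms are natural.

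### 2.1 Polyhedra and packings

A *packing of value $a$* with capacities $x$ assigns weights $y(T)\ge0$ to the spanning trees, so that the total weight is $a$ and $\sum\{y(T)\mid e\in T\}\le x(e)$ for each edge $e$. The following theorem is due to Tutte [19] and Nash-Williams [16].

**Theorem 1** *Let $x\ge 0$ and $a\ge0$. If $x(\delta(V_1,\dots,V_q))\ge a(q-1)$ for all partitions of $V$, then there is a packing of value $a$. It can be chosen integral if $x$ and $a$ are integral.*

Such a packing can be found in polynomial time [8]. Now let
$$Q(G)=\{x\mid x(\delta(U))\ge2 \text{ for } \emptyset\ne U\subsetneq V,\ \ 0\le x\le 2\}.$$
The constant vector $2/\lambda$ belongs to $Q(G)$. The next statement is Jain's theorem [13] for the requirement that every cut be covered once, scaled by two. For the subtour polytope see also [5].

**Theorem 2** *Every extreme point $x$ of $Q(G)$ has a component $x(e)\ge1$.*

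**Lemma 3** *Let $x\in Q(G)$ and $A\subseteq E$.*

*(i) There is a random spanning tree $T$ with $\Pr[e\in T]\le(1-1/n)x(e)$ for all $e$.*

*(ii) If $1\le x(A)\le2$, then $G-A$ has a packing of value $2-x(A)$ with capacities $x$.*

*(iii) If $\lambda/2\le|A|<\lambda$, then $G-A$ has $\lambda-|A|$ disjoint spanning trees.*

*Proof.* For a partition with $q\ge2$ classes, adding the cut inequalities gives $x(\delta(V_1,\dots,V_q))\ge q$. Since $(1-1/n)q\ge q-1$, Theorem 1 gives (i). For (ii) we use
$$q-x(A)-(2-x(A))(q-1)=(q-2)(x(A)-1)\ge0.$$
For (iii) we take $x\equiv2/\lambda$, multiply these inequalities by $\lambda/2$, and use the integral part of Theorem 1. □

### 2.2 Weighted random spanning trees

Given positive edge weights, we can draw a spanning tree with probability proportional to the product of the weights of its edges. The first assertion below is in [1], and the second is the Transfer Current Theorem [6]. We denote by $Y_A$ the principal submatrix of $Y$ indexed by $A$.

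**Theorem 4** *If $z$ is in the relative interior of the spanning tree polytope, there are weights whose random tree $T_0$ satisfies $\Pr[e\in T_0]=z(e)$ for all $e$. There is a symmetric $E\times E$ matrix $Y$ with $Y^2=Y$ such that $\Pr[A\subseteq T_0]=\det Y_A$ for all $A\subseteq E$.*

By Lemma 3(i) the spanning tree polytope has a point whose components are all less than $2/\lambda$, so its relative interior also has one. We fix such a point $z$, and the corresponding $T_0$ and $Y$, for the rest of the paper. Define
$$N_S=|T_0\cap S|,\qquad g(S)=\Pr[N_S=0],\qquad \pi(S)=\Pr[N_S\le1].$$
Expanding the determinant in principal minors gives
$$\mathbb E\,t^{N_S}=\det\big(I-(1-t)Y\big)_S=\prod_i(1-\nu_i+\nu_it),\tag{1}$$
where the numbers $\nu_i\in[0,1]$ are the eigenvalues of $Y_S$. So $N_S$ is distributed as a sum of independent Bernoulli variables with means $\nu_i$.

**Lemma 5** *Let $S$ and $S'$ be small sets.*

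*(i) $2\pi(S)\ge 2g(S)+\Pr[N_S=1]\ge2-z(S)\ge2(\lambda-|S|)/\lambda$.*

*(ii) $\operatorname{Var}N_S\le13\,\pi(S)$.*

*(iii) If $0<t<1$ and $g(S),g(S')\le t$, then $\pi(S\cup S')\,g(S\cap S')\le4t$.*

*(iv) If $A\subseteq S$, then $g(A)\le\lambda\Pr[N_A=0,\ N_S\le1]$.*

*Proof.* (i) The second expression equals $\mathbb E(2-N_S)^+$, and $\mathbb EN_S=z(S)\le 2|S|/\lambda$.

(ii) Since $\mathbb EN_S<2$, we have $\Pr[N_S\ge3]\le\mathbb E(N_S-2)^+\le\mathbb E(2-N_S)^+\le2\pi(S)$. So $N_S$ is odd with probability at most $3\pi(S)$. Let $\beta=\operatorname{Var}N_S=\sum\nu_i(1-\nu_i)$. From (1),
$$1-6\pi(S)\le\mathbb E(-1)^{N_S}\le\prod_i|1-2\nu_i|\le\exp(-2\beta).$$
As $\beta\le2$, concavity gives $1-\exp(-2\beta)\ge0.49\beta$, and (ii) follows.

(iii) The matrix $I-(1-t)Y$ is positive definite. Koteljanskii's inequality for its principal minors [12, Section 7.8] reads
$$\mathbb E\,t^{N_{B\cup B'}}\cdot\mathbb E\,t^{N_{B\cap B'}}\le\mathbb E\,t^{N_B}\cdot\mathbb E\,t^{N_{B'}},\qquad B,B'\subseteq E.\tag{2}$$
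For $B=S$ and $B'=S'$, the left side is at least $t\,\pi(S\cup S')\,g(S\cap S')$. The right side is at most $(g(S)+t)(g(S')+t)\le4t^2$.

(iv) Assume $g(A)>0$. Letting $t\to0$ in (2) gives $g(A\cup\{f\})\le g(A)g(\{f\})$ for $f\notin A$. So conditioning on $N_A=0$ does not decrease the probability that an edge of $\bar S$ is in $T_0$. As $|T_0|$ is constant, $\mathbb E[N_S\mid N_A=0]\le z(S)\le2-2/\lambda$. Markov's inequality then gives $\Pr[N_S\le1\mid N_A=0]\ge1/\lambda$. □

## 3 The game in general graphs

### 3.1 A strategy for the defender

The algorithm below receives a vector $x\in Q(G)$ and returns a random spanning tree. It does not need to know $k$.

**Rounding Algorithm**

**Step 0.** Set $H=G$ and $J=\emptyset$.

**Step 1.** Write $x$ as a convex combination of extreme points of $Q(H)$. Replace $x$ by one of them, drawn with the coefficients as probabilities.

**Step 2.** Pick an edge $e$ with $x(e)\ge1$. Let $a=2-x(e)$, and let $h$ be the number of vertices of $H$. With probability $a/h$ go to Step 3, otherwise go to Step 4.

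**Step 3.** Find a packing $y$ of value $a$ in $H-e$ with capacities $x$. Draw a tree $T'$ with probability $y(T')/a$, return $J\cup T'$ and stop.

**Step 4.** Add $e$ to $J$, set $H\leftarrow H/e$, and restrict $x$ to the remaining edges. If $H$ has one vertex, return $J$ and stop. Otherwise go to Step 1.

The edge in Step 2 exists by Theorem 2, and the packing in Step 3 exists by Lemma 3(ii). A contraction preserves the cut inequalities. Separation over $Q(H)$ is a minimum cut problem, so Step 1 takes polynomial time [10, Section 6.5], and it produces vectors of polynomial encoding length. There are at most $n-1$ iterations, thus the algorithm is polynomial.

**Theorem 6** *For $x\in Q(G)$, the tree $T$ returned by the algorithm satisfies*
$$\Pr[T\cap S=\emptyset]\ge\frac{2-x(S)}{n}\qquad\text{for all }S\subseteq E.\tag{3}$$

*Proof.* We use induction on $n$. The right side of (3) is affine in $x$, and Step 1 preserves the expectation of $x$. So it is enough to prove (3) when the algorithm starts at Step 2 with an extreme point $x$. We can then assume $x(S)<2$.

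If $n=2$, all components of an extreme point are $0$ or $2$. Then $x(e)=2$, so $e\notin S$, and the algorithm returns $\{e\}$.

Let $n\ge3$. Suppose first that $e\notin S$. Since $a\le1$, Step 4 is executed with probability at least $1-1/n$. By induction the probability of avoiding $S$ is at least
$$\Big(1-\frac1n\Big)\frac{2-x(S)}{n-1}=\frac{2-x(S)}n.$$
Suppose now that $e\in S$. In the packing of Step 3, the trees that meet $S$ have total weight at most $x(S\setminus\{e\})$. The other trees have total weight at least $a-x(S\setminus\{e\})=2-x(S)$. In this iteration each tree $T'$ of the packing is returned with probability $y(T')/n$, and (3) follows. □

### 3.2 The least secure graph

For even $\lambda$ and $n\ge3$, let $C_{n,\lambda}$ be obtained from a cycle of length $n$ by replacing each edge with a *bundle* of $\lambda/2$ parallel edges. This graph is $\lambda$-edge-connected.

**Theorem 7** *For every $\lambda$-edge-connected graph $G$ on $n$ vertices and every $k<\lambda$,*
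$$v_k(G)\ge\max\Big\{1-\frac{2k(n-1)}{n\lambda},\ \frac{2(\lambda-k)}{n\lambda}\Big\}.$$
*A strategy with this guarantee can be sampled in polynomial time. If $\lambda$ is even and $n\ge3$, equality holds for $C_{n,\lambda}$.*

*Proof.* Take $x\equiv2/\lambda$. The first term follows from Lemma 3(i) and the union bound, and the second from Theorem 6.

For $C_{n,\lambda}$ we give a strategy for the attacker. Let $t=\lambda/2$. A spanning tree omits one bundle and has one edge in each of the others.

If $k\le t$, the attacker probes $k$ random edges of a random bundle. Each tree is met with probability $\frac{n-1}n\cdot\frac kt$, which gives the first term.

If $k\ge t$, the attacker probes all of a random bundle, and $k-t$ random edges of the next bundle. Each tree escapes with probability $\frac1n\big(1-\frac{k-t}t\big)$, which is the second term. □

Thus the guaranteed value falls linearly from $1$ to $1/n$ over the first $\lambda/2$ probes, and linearly from $1/n$ to $0$ over the remaining ones. For odd $\lambda$ and $k>\lambda/2$, the graph $C_{n,\lambda+1}$ shows that the bound is best possible up to a factor of two.

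### 3.3 Costs and detection probabilities

As in [4] and [18], let a probe on $e$ have a cost $c(e)>0$, and let it detect a defender who uses $e$ with probability $p(e)>0$. We assume that the probes act independently, and that the costs are paid from a budget.

**Corollary 8** *Let $\Lambda$ be the capacity of a minimum cut for the capacities $c(e)/p(e)$. The defender has a strategy that, for every $b<\Lambda$, goes undetected with probability at least $2(\Lambda-b)/(n\Lambda)$ against every set of probes of cost at most $b$.*

*Proof.* The vector $x(e)=\min\{2,\,2c(e)/(\Lambda p(e))\}$ belongs to $Q(G)$. Given a set $S$ of probes, form $S'$ by keeping each $e\in S$ independently with probability $p(e)$. The probability of going undetected is $\Pr[T\cap S'=\emptyset]$. Since $\mathbb E\,x(S')\le2b/\Lambda$, the result follows by averaging (3) over $S'$. □

## 4 Simple graphs

In this section $G$ is simple. In particular $\lambda<n$.

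**Theorem 9** *There is an absolute constant $c_0>0$ such that $v_k(G)\ge c_0(\lambda-k)/n$ for every simple $\lambda$-edge-connected graph and every $k<\lambda$. If $\lambda$ is even, $\lambda/2\le k<\lambda$ and $n\ge3(\lambda+1)$, some such graph on $n$ vertices has $v_k(G)\le6(\lambda-k)/n$.*

For the upper bound, split the vertices into $q=\lfloor n/(\lambda+1)\rfloor\ge n/(3\lambda)$ cliques, each with at least $\lambda+1$ vertices. Arrange them in a cycle, and join consecutive cliques by a matching of size $\lambda/2$. This graph is $\lambda$-edge-connected. Contracting the cliques gives $C_{q,\lambda}$, and every spanning tree of $G$ contains a spanning tree of $C_{q,\lambda}$. So $v_k(G)\le2(\lambda-k)/(q\lambda)\le 6(\lambda-k)/n$.

The lower bound is proved in the next two sub-sections.

### 4.1 Contracting a random subgraph

Each vertex $u$ chooses a uniformly random incident edge $e_u$, and with probability $1/2$ it makes a second such choice. All choices are independent. Let $F$ be the set of chosen edges, and let $h$ be the number of components of $(V,F)$.

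In [9] every vertex makes two choices, and our analysis follows theirs. We allow a single choice because the attacker may put almost all the probes around one vertex.

For a small set $S$ let $\sigma_u=|S\cap\delta(u)|/|\delta(u)|$. Then $\sum_u\sigma_u<2$. We call $v$ a *center* of $S$ if $\sigma_v>9/10$. As $G$ is simple, $\sigma_u+\sigma_v\le(|S|+1)/\lambda\le1$ for $u\ne v$, so there is at most one center. Let $\mathcal F_S$ be the event that $F$ avoids $S$ and that the center, if there is one, makes only one choice.

**Lemma 10** *Let $S$ be small. Put $\rho=1-\sigma_v$ if $S$ has a center $v$, and $\rho=1$ otherwise. Then $\mathbb E[\mathbf 1_{\mathcal F_S}/h]\ge c_1\rho\lambda/n$, for an absolute constant $c_1>0$.*

*Proof.* First we bound $\mathbb Eh$. Direct each chosen edge away from the vertex that chose it, and let $W(u)$ be the set of vertices reachable from $u$. Then $h\le\sum_u1/|W(u)|$.

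We explore $W(u)$ by revealing the choices of one reached vertex at a time. Fix $s\le\lambda/10$. While at most $s$ vertices have been reached, a choice leads to an already reached vertex with probability at most $s/\lambda\le1/10$. Until then, the numbers of new vertices found from successive vertices dominate independent copies of $\xi=B_1+B_2B_3$. Here $B_1,B_2,B_3$ are independent Bernoulli variables with means $0.9$, $0.5$ and $0.9$, so $0\le\xi\le2$ and $\mathbb E\xi=1.35$.

If $|W(u)|=s$, the first $s-1$ vertices find only $s-1$ new ones, and then the first choice of the last vertex leads to a reached vertex. By Hoeffding's inequality this has probability at most $\exp(-(s-1)/17)\cdot s/\lambda$. Therefore
$$\mathbb E\frac1{|W(u)|}\le\frac{10}\lambda+\frac1\lambda\sum_{s\ge1}\exp\Big(-\frac{s-1}{17}\Big)\le\frac{28}\lambda,$$
and $\mathbb Eh\le28n/\lambda$.

The event $\mathcal F_S$ imposes a separate condition on the choices of each vertex. So we can sample $F$ conditioned on $\mathcal F_S$ by drawing $F$ and then redrawing, from their conditional distribution, the choices of each vertex that violates its condition. The expected number of such vertices is at most $1+2\sum\sigma_u\le5$, and each of them gives up at most two edges. Hence
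$$\mathbb E[h\mid\mathcal F_S]\le28n/\lambda+10\le38n/\lambda.$$
Jensen's inequality gives $\mathbb E[1/h\mid\mathcal F_S]\ge\lambda/(38n)$.

Finally, a vertex $u$ that is not a center satisfies its condition with probability at least $(1-\sigma_u)^2\ge\exp(-6\sigma_u)$. A center does so with probability $\rho/2$. Thus $\Pr[\mathcal F_S]\ge\exp(-12)\rho/2$. □

### 4.2 The defender's strategy

The defender draws $F$ and, independently, the tree $T_0$ of sub-section 2.2. Let $H=G/F$, which has $h$ vertices. Let $T_1\subseteq T_0$ be a spanning tree of $H$. Then the defender takes one of the following four options, each with probability $1/4$.

**Option 1.** Use $F$ together with the tree given by the Rounding Algorithm for $H$ and $x\equiv2/\lambda$. If $h=1$, use $F$ alone.

**Option 2.** Use $F\cup T_1$.

**Option 3.** Delete from $F\cup T_1$ a uniformly random edge of $T_1$. Add a uniformly random edge of $G$ joining the two resulting components.

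**Option 4.** Pick $u$ uniformly among the vertices of $G$ incident with $T_1$. Let $\lambda_u$ be the edge connectivity of $G-u$. Use $e_u$ together with a random spanning tree of $G-u$ that contains each edge with probability at most $2/\lambda_u$, as in Lemma 3(i).

Each option gives a connected spanning subgraph, and the defender plays any spanning tree of it. If an option is undefined, because $T_1=\emptyset$ or $G-u$ is disconnected, any tree is played.

Let $\kappa(S)$ be the edge connectivity of $G-S$, so that $\kappa(S)\ge\lambda-|S|$. The first term in the lemma below completes the proof of Theorem 9. The second term is used in Section 5.

**Lemma 11** *For an absolute constant $c_0>0$, this strategy avoids each small set $S$ with probability at least*
$$\frac{c_0}n\max\big\{\lambda-|S|,\ \ \pi(S)\min\{\kappa(S),\lambda\}\big\}.$$

*Proof.* Fix $F$ such that $\mathcal F_S$ holds. We bound the conditional probability of escape, and then apply Lemma 10.

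Suppose that $S$ has no center. By Theorem 6, Option 1 succeeds with probability at least $(\lambda-|S|)/(\lambda h)$. This is also true if $h=1$, and it gives the first term.

With probability at least $\pi(S)$ we have $|T_1\cap S|\le1$. If this intersection is empty, Option 2 succeeds. Otherwise Option 3 deletes its only edge with probability at least $1/h$. The resulting cut has at least $\kappa(S)$ edges outside $S$, and fewer than $\lambda$ in $S$. So the added edge is outside $S$ with probability at least $\min\{\kappa(S),\lambda\}/(2\lambda)$. This gives the second term.

Suppose now that $S$ has a center $v$. Then $|\delta(v)|<10\lambda/9$ and $|S\setminus\delta(v)|<\lambda/10$. Any cut of $G-v$ extends to a cut of $G$ with at most $|\delta(v)|/2$ additional edges, so $\lambda_v>4\lambda/9$.

With probability at least $4/5$ the tree $T_0$ avoids $S\setminus\delta(v)$, and we assume that it does. If $T_1$ has no edge at $v$, Option 2 succeeds. Otherwise Option 4 picks $v$ with probability at least $1/(2h)$. In that case $e_v\notin S$, and the tree of $G-v$ meets $S$ with probability at most $\frac\lambda{10}\cdot\frac9{2\lambda}<\frac12$.

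So the conditional probability of escape is at least $\frac45\cdot\frac1{16h}$. By Lemma 10 the probability of escape is at least $c_1\rho\lambda/(20n)$. Moreover
$$\rho\lambda=\frac{\lambda\,|\delta(v)\setminus S|}{|\delta(v)|}\ge\frac9{10}\,\kappa(S),$$
and $\kappa(S)$ is at least as large as both terms in the maximum. □

## 5 The number of trees

Let $u(G,\lambda)$ be the least size of a family of spanning trees such that every small set is avoided by one of them. This is the least support of a strategy that escapes any $\lambda-1$ probes with positive probability. The conjecture of [3] is that $u(G,\lambda)\le m$ when $\lambda$ is the edge connectivity of $G$. We assume $\lambda\ge2$, since one tree suffices for $\lambda=1$. We give two bounds, one useful for large $\lambda$ and the other for small $\lambda$.

**Theorem 12** *If $G$ is simple, then $u(G,\lambda)=O(n\sqrt\lambda\,\log n)$.*

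**Theorem 13** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every $\lambda$-edge-connected graph, simple or not, satisfies*
$$u(G,\lambda)\le(1+\varepsilon)\frac{n\lambda}2+\lambda^{C_\varepsilon\log\lambda}\log m.$$

The proofs are in the next two sub-sections. The two bounds combine as follows.

**Corollary 14** *There is an absolute constant $C$ such that $u(G,\lambda)\le m$ for all simple graphs with $\lambda\ge C\log^2n$. For every $\varepsilon>0$ there is $n_0$ such that all simple graphs with $n\ge n_0$ satisfy $u(G,\lambda)\le(1+\varepsilon)n\lambda/2\le(1+\varepsilon)m$.*

*Proof.* If $\lambda\ge C\log^2n$ and $C$ is large, the bound of Theorem 12 is at most $n\lambda/2\le m$. Otherwise we apply Theorem 13 with $\varepsilon/2$. Its last term is then $\exp(O_\varepsilon((\log\log n)^2))=o(n)$. □

### 5.1 Proof of Theorem 12

We sample trees from the strategy of Section 4. A direct union bound would require order $n\lambda\log n$ samples. To do better we use the fact that few sets are difficult to avoid. The following lemma is proved in the Appendix.

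**Lemma 15** *For each integer $j\ge1$, at most $m^{O(j)}$ small sets $S$ satisfy $\pi(S)\le j/\lambda$.*

For a small set $S$ let $j(S)=\min\{\kappa(S),\lceil\lambda\pi(S)\rceil\}$. Lemma 5(i) gives $\lambda\pi(S)\ge1$. Hence $1\le j(S)\le\lambda$ and $\pi(S)\ge j(S)/(2\lambda)$. By Lemma 11, a set with $j(S)=j$ is avoided with probability at least
$$\frac{c_0}n\max\Big\{1,\frac{j^2}{2\lambda}\Big\}\ge\frac{c_0\,j}{n\sqrt{2\lambda}}.\tag{4}$$

Now we count these sets. If $\lceil\lambda\pi(S)\rceil=j$, we use Lemma 15. If $\kappa(S)=j$, there is a cut $D$ of $G$ with $|D\setminus S|=j$. Then $\lambda\le|D|<2\lambda$, and $|S\setminus D|=|S|-|D|+j<j$. There are $O(n^4)$ cuts with at most $2\lambda$ edges [15], and $S$ is determined by $D$, $D\setminus S$ and $S\setminus D$. Since $m\le n^2$, at most $n^{C_1j}$ sets have $j(S)=j$, for an absolute constant $C_1$.

Draw $\lceil(C_1+2)n\sqrt{2\lambda}\,\log n/c_0\rceil$ independent trees. By (4), the expected number of small sets that meet all of them is at most $\sum_{j\ge1}n^{-2j}<1$. So for some outcome there is no such set. □

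### 5.2 Proof of Theorem 13

The sets that $T_0$ avoids with reasonable probability will be handled by sampling. We show that every other small set contains a member of a short list of *cores*, and we apply Lemma 3(iii) to each core.

Choose $0<\eta<1$ with $(1+\eta)/(1-\eta)^2\le1+\varepsilon$. Define $R$, $K$ and an increasing function $\theta$ by
$$R=\frac{4\lambda^4}{\eta^3},\qquad(1+\eta)^K=\lambda^2R,\qquad\theta(d)=\frac1{R^2}\Big(\frac d\lambda\Big)^K .$$
For a small set $S$ let $d(S)=\lambda-|S|$. We call $S$ *hard* if $g(S)\le\theta(d(S))$.

There are at most $m^\lambda$ small sets, and those that are not hard have $g(S)>\theta(1)$. So with positive probability each of these is avoided by one of $\lceil\lambda\log m/\theta(1)\rceil$ independent copies of $T_0$. Since $K=O_\varepsilon(\log\lambda)$, this accounts for the last term in the theorem.

It remains to treat the hard sets. If $S$ is hard and minimal under inclusion, its *core* is
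$$A(S)=\big\{e\in S\ \big|\ \Pr[T_0\cap S=\{e\}]>R\,\theta(d(S))\big\}.$$

**Lemma 16** *The core $A$ of a minimal hard set $S$ satisfies $|A|\ge\lambda/2$ and $d(A)<(1+\eta)d(S)$.*

*Proof.* Let $d=d(S)$. By Lemma 5(iv),
$$g(A)\le\lambda\Big(g(S)+\sum_{e\in S\setminus A}\Pr[T_0\cap S=\{e\}]\Big)\le\lambda^2R\,\theta(d)=\theta((1+\eta)d).$$
If $d(A)\ge(1+\eta)d$, then $A$ would be a hard proper subset of $S$, which is impossible.

We also have $g(A)\le\lambda^2/R<1/\lambda$. If $|A|<\lambda/2$, the union bound would give $g(A)\ge1-2|A|/\lambda\ge1/\lambda$. □

Go through the minimal hard sets in order of nondecreasing size. Select a set if it does not contain the core of any set selected earlier. Let $S_1,\dots,S_r$ be the selected sets, let $A_i$ be their cores, and let $d_i=d(S_i)$. Every hard set contains some $A_i$.

**Lemma 17** *We have $\sum_id_i\le\dfrac{n\lambda}{2(1-\eta)^2}$.*

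*Proof.* For $e\in S_i$ let $\mathcal E_{i,e}$ be the event $T_0\cap S_i=\{e\}$. We show that for a fixed edge $e$ these events are almost disjoint.

Let $i<j$. There is an edge $f\in A_i\setminus S_j$, so
$$g(S_i\cap S_j)\ge\Pr[\mathcal E_{i,f}]>R\,\theta(d_i).$$
Since $d_j\le d_i$, both $g(S_i)$ and $g(S_j)$ are at most $\theta(d_i)$. Lemma 5(iii) with $t=\theta(d_i)$ gives, for $e\in S_i\cap S_j$,
$$\Pr[\mathcal E_{i,e}\cap\mathcal E_{j,e}]\le\pi(S_i\cup S_j)\le4/R.\tag{5}$$

Let $I_e$ be the set of indices $i$ with $e\in S_i$ and $\Pr[\mathcal E_{i,e}]\ge\eta/\lambda^2$. Let $X_e$ be the number of events $\mathcal E_{i,e}$, $i\in I_e$, that occur, and put $s_e=\mathbb EX_e$. Then $|I_e|\le\lambda^2s_e/\eta$, and (5) gives
$$\mathbb EX_e^2\le s_e+4|I_e|^2/R\le s_e+\eta s_e^2.$$
If $X_e>0$ then $e\in T_0$. So the Cauchy–Schwarz inequality gives $s_e^2\le z(e)(s_e+\eta s_e^2)$. As $z(e)\le1$, we obtain $s_e\le z(e)/(1-\eta)$, and
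$$\sum_es_e\le\frac{n-1}{1-\eta}.\tag{6}$$

On the other hand, Lemma 5(i) gives $\sum_{e\in S_i}\Pr[\mathcal E_{i,e}]\ge2d_i/\lambda-2/R^2$. The terms with $i\notin I_e$ add up to at most $\eta/\lambda$, and $2/R^2\le\eta/\lambda$. So the index $i$ contributes at least
$$(2d_i-2\eta)/\lambda\ge2(1-\eta)d_i/\lambda$$
to the left side of (6). Summing over $i$ proves the lemma. □

By Lemmas 16 and 3(iii), the graph $G-A_i$ has $d(A_i)$ disjoint spanning trees. A small set that contains $A_i$ has fewer than $d(A_i)$ other edges, so one of these trees avoids it. These trees, taken for all $i$, therefore handle all hard sets. By Lemmas 16 and 17 their number is at most
$$(1+\eta)\sum_id_i\le(1+\varepsilon)\frac{n\lambda}2.$$
This completes the proof of Theorem 13. □

## 6 Appendix

### 6.1 Proof of Lemma 15

Let $S$ be a small set with $\pi(S)\le j/\lambda$. We show that $S$ can be recovered from four lists of $O(j)$ edges.

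Put $w(e,f)=Y_{ef}^2$ and $w(A,B)=\sum_{e\in A,\,f\in B}w(e,f)$. Since $Y$ is an orthogonal projection with diagonal $z$,
$$w(e,E)=z(e),\qquad w(e,f)\le z(e)z(f)\le4/\lambda^2.$$
Theorem 4 gives $\operatorname{Var}N_S=z(S)-w(S,S)=w(S,\bar S)$. So by Lemma 5(ii),
$$w(S,\bar S)\le13j/\lambda.\tag{7}$$

Call $e\in S$ *good* if $z(e)\ge1/\lambda$ and $w(e,\bar S)\le1/(4\lambda)$, and *bad* otherwise. If $\ell$ edges of $S$ violate the first condition, then Lemma 5(i) gives $\ell/\lambda\le2-z(S)\le2j/\lambda$. By (7), at most $52j$ edges violate the second. Thus there are at most $54j$ bad edges.

For each edge $e$ let $Z(e)=\{f\mid w(e,f)\ge1/(64\lambda^2)\}$. These sets do not depend on $S$. Call $e\in S$ a *seed* if $w(e,\bar S)\le2000j/\lambda^2$. A seed has $|Z(e)\setminus S|=O(j)$. By (7), at most $13\lambda/2000$ edges of $S$ are not seeds.

We claim that if $B$ is a set of at least $\lambda/16$ good edges, then some seed $e$ has $|Z(e)\cap B|\ge\lambda/256$. Indeed,
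$$w(S,B)\ge|B|\cdot\frac3{4\lambda}\ge\frac3{64}.$$
Among the pairs $(e,f)\in S\times B$, those where $e$ is not a seed contribute at most $\frac{13\lambda}{2000}\cdot\frac2\lambda<\frac1{64}$. Those with $f\notin Z(e)$ contribute at most $\frac1{64}$. The remaining pairs contribute at least $\frac1{64}$, so there are at least $\lambda^2/256$ of them. As there are fewer than $\lambda$ seeds, the claim follows.

Applying the claim repeatedly, we find at most $256$ seeds such that the union $Z$ of their sets $Z(e)$ misses fewer than $\lambda/16$ good edges. Notice that $|Z\setminus S|=O(j)$. Let $A$ consist of $Z\cap S$ and the bad edges, and let $B=S\setminus A$. Every $f\in B$ is good and $|B|<\lambda/16$, so
$$w(f,A)=z(f)-w(f,\bar S)-w(f,B)\ge\frac1\lambda-\frac1{4\lambda}-\frac1{4\lambda}=\frac1{2\lambda}.$$
Hence $S$ is contained in
$$Z^*=A\cup\{f\mid w(f,A)\ge1/(2\lambda)\}.$$
Since $A\subseteq S$, inequality (7) gives $|Z^*\setminus S|\le26j$.

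The four lists are the chosen seeds, the set $Z\setminus S$, the bad edges, and the set $Z^*\setminus S$. The first three determine $A$, and therefore $Z^*$. The last one then determines $S$. Each list has $O(j)$ edges, so there are at most $m^{O(j)}$ possible sets $S$. □
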